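# A Sharp Interaction Threshold for Importance Smoothing and Particle Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle methods for state space models avoid weight collapse by letting particles interact, either through resampling or, as in parallel variational Monte Carlo, by summing over trajectories. We determine how much interaction is needed. Let each of $N$ particles pass its weight to at most $D$ successors, and let $h$ be the Kullback–Leibler divergence per time-step of the posterior from the proposal.

For totally ergodic stationary data, factorised proposals and a tail condition that allows Gaussian deep state space models, we compute the best variational gap per time-step as $N\to\infty$. It vanishes exactly when $\log D$ reaches a critical rate, which is at most $h$.

Under the boundedness and mixing assumptions customary in particle filtering, the threshold for time-uniform convergence is $\log D=h$, with or without resampling. Below it, the error stays bounded away from zero for every $N$, even if successors are chosen adaptively. Above it, the optimal mean squared error is $N^{-\nu+o(1)}$, where $\nu\in(0,1]$ is determined by Rényi divergence rates. Random groups of $D$ particles attain this exponent.

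## 1 Introduction

A state space model (SSM) explains a time series through a hidden Markov chain. Training such a model, and estimating its states, usually requires a Monte Carlo approximation of the posterior over trajectories.

The available approximations lie mostly at two extremes. The importance-weighted auto-encoder (IWAE; Burda et al., 2016) uses $N$ trajectories that never interact, and its weights collapse as the horizon grows. A particle filter lets all particles interact through resampling. Parallel variational Monte Carlo (PVMC; Brady et al., 2026) replaces resampling by a sum over all paths through independently drawn particles. It is differentiable, but evaluates $N^2$ transition densities per time-step.

We ask how many of these connections are necessary. A heuristic suggests the answer. Along a typical posterior trajectory, the importance ratio grows by a factor $e^h$ per step. Sharing a weight among $D$ successors divides it by at most $D$. Weights should therefore stay balanced if $D>e^h$, and collapse for every $N$ if $D<e^h$.

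We prove three results that make this precise.

- **The variational gap.** For totally ergodic stationary data and factorised proposals, we find the exact limit of the best gap per step at degree $D$ (Theorem 3.1). The model must satisfy a tail condition, but need not be compact or mixing.
- **The threshold and the optimal rate.** For bounded, strongly mixing models, time-uniform convergence is impossible if $\log D<h$ and is achieved by random groups if $\log D>h$. In the latter case we find the optimal error exponent (Theorem 3.2). This covers both sparse PVMC and particle filters with sparse resampling.
- **Smoothing.** Under the same assumptions, sparse PVMC attains this exponent for all smoothing marginals, uniformly in the horizon $T$, with $\mathcal O(TND)$ work (Theorem 3.3).

Section 2 fixes notation and Section 3 states the results. Section 4 discusses earlier work, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

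## 2 Background

**State space models:** An SSM has prior $P$, dynamics $M_t(x_t\mid x_{t-1})$ and observation densities $H_t(y_t\mid x_t)$. Write $L_T=p(y_{0:T})$ for the likelihood, $Q_{0:T}$ for the posterior of $x_{0:T}$, and $\eta_t$ for the filtering distribution.

**Proposals:** A proposal is a Markov law $V_{0:T}\gg Q_{0:T}$ whose kernels $V_t(x_t\mid x_{t-1})$ may depend on the data. It is *factorised* if they do not depend on $x_{t-1}$. The importance ratios are

$$K_0(x_0)=\frac{P(x_0)H_0(y_0\mid x_0)}{V_0(x_0)},\qquad K_t(x_t,x_{t-1})=\frac{M_t(x_t\mid x_{t-1})H_t(y_t\mid x_t)}{V_t(x_t\mid x_{t-1})}.$$

We regard $y_{0:T}$ as part of an infinite record $y$, so that $V_t$ does not depend on $T$. Unless it is conditioned, $\mathbb E$ averages over both the data and the algorithm.

**Divergences:** We write $\mathrm{KL}$ for the Kullback–Leibler divergence, and

$$\mathrm R_p(Q\|V)=\frac1{p-1}\log\int\Big(\frac{dQ}{dV}\Big)^p dV$$

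for the Rényi divergence. It is nondecreasing in $p$, and is at most $\mathrm{KL}(Q\|V)$ for $p<1$.

## 3 Sparse importance smoothing

**Wirings:** A *wiring of degree $D$* is a sequence of nonnegative $N\times N$ matrices $A_t$. Each column sums to one and has at most $D$ nonzero entries. The entry $A_t^{ij}$ is the share of its weight that particle $j$ at time $t-1$ passes to particle $i$ at time $t$. The matrix $A_t$ may be random, and may depend on the data and on everything generated before time $t$.

**Update rules:** Draw $X_0^i\sim V_0$ independently and set $W_0^i=K_0(X_0^i)/N$. For $t\ge1$, let $a_t^i=\sum_jA_t^{ij}W_{t-1}^j$. Apply one of the following rules, independently for each $i$.

- *Summation*, for factorised proposals. Draw $X_t^i\sim V_t$ and set $W_t^i=\sum_jA_t^{ij}W_{t-1}^jK_t(X_t^i,X_{t-1}^j)$.
- *Resampling.* Draw a parent $j$ with probability $A_t^{ij}W_{t-1}^j/a_t^i$. Draw $X_t^i\sim V_t(\cdot\mid X_{t-1}^j)$ and set $W_t^i=a_t^iK_t(X_t^i,X_{t-1}^j)$. If $a_t^i=0$, the weight is zero and the location is arbitrary.

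Both rules give an unbiased likelihood estimate and an estimate of the filter:

$$\hat L_t=\sum_iW_t^i,\qquad \hat\eta_t=\sum_i\bar W_t^i\,\delta_{X_t^i},\qquad \bar W_t^i=W_t^i/\hat L_t .$$

With $A_t^{ij}\equiv1/N$, the two rules are PVMC and the standard particle filter. With $A_t=I$, both are IWAE.

**The shuffled wiring:** Suppose $D$ divides $N$. Let $J$ be block diagonal, with $D\times D$ blocks whose entries equal $1/D$. The *shuffled wiring* is $A_t=\Pi_tJ\Pi_t'$, where all $\Pi_t,\Pi_t'$ are independent uniform permutation matrices. Particles thus interact in fresh random groups of $D$, at a cost of $\mathcal O(ND)$ per step. This wiring ignores the model parameters, so the summation rule remains as differentiable as PVMC.

From now on, $D\ge2$ is fixed.

### 3.1 The evidence lower bound

The evidence lower bound (ELBO) is $\mathbb E[\log\hat L_T\mid y]$. The first result limits its tightness for every model.

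**Proposition 3.1.** *For either rule, every wiring of degree $D$ and every $\beta\in(0,1)$,*

$$\log L_T-\mathbb E[\log\hat L_T\mid y]\ \ge\ \frac{1-\beta}{\beta}\Big(\mathrm R_\beta(Q_{0:T}\|V_{0:T})-T\log D-\log N\Big).$$

*Proof.* See Appendix A.

This bound is asymptotically exact under the following assumption.

**Assumption A.** The record $(y_t)_{t\in\mathbb Z}$ is stationary and totally ergodic, meaning that every positive power of the shift $\tau$ is ergodic. The kernels $M$ and $H$ do not depend on time, and the proposal is factorised with $V_t=V(\cdot\mid\tau^ty)$. There are functions $\phi_t=\phi(\cdot,\tau^ty)\ge0$ and a constant $a>0$ such that $|\log K_0|\le\phi_0$ and

$$|\log K_t(x',x)|\le\phi_t(x')+\phi_{t-1}(x),\qquad \mathbb E\log\!\int e^{a\phi_0}dV_0<\infty,\qquad \mathbb E\log^+\sup_xH(y_0\mid x)<\infty .$$

For example, let all kernels be Gaussian, with covariances bounded above and away from zero. Let the dynamic and observation means grow at most linearly, and let $y_t$ and the proposal mean $m_t$ have finite second moments. The displayed conditions then hold with $\phi_t(x)=C(1+|x-m_t|^2+|m_t|^2+|y_t|^2)$. The data need not come from the model.

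Define the gap per step and the Rényi rates by

$$\Delta_N=\limsup_{T\to\infty}\frac1T\,\mathbb E\log\frac{L_T}{\hat L_T},\qquad \underline h_\beta=\limsup_{T\to\infty}\frac1T\,\mathbb E\,\mathrm R_\beta(Q_{0:T}\|V_{0:T}),\qquad h_-=\sup_{\beta<1}\underline h_\beta .$$

**Theorem 3.1.** *Under Assumption A, let*

$$\Delta^*(D)=\sup_{0<\beta<1}\frac{1-\beta}{\beta}\big(\underline h_\beta-\log D\big).$$

*Every wiring of degree $D$ has $\Delta_N\ge\Delta^*(D)$ for all $N$. The summation rule with the shuffled wiring has $\Delta_N\to\Delta^*(D)$ as $N\to\infty$. In particular, the gap per step can be driven to zero if and only if $\log D\ge h_-$.*

*Proof.* See Appendix B.

**Remark 3.1.** We always have $h_-\le h$, where $h=\limsup_TT^{-1}\mathbb E\,\mathrm{KL}(Q_{0:T}\|V_{0:T})$. Hence $D\ge e^h$ suffices. If Assumption B below also holds, then $h_-=h$ (Appendix C.1).

**Remark 3.2.** At a finite horizon, the expression defining $\Delta^*$ is the dual form of Hoeffding's (1965) exponent

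$$\inf\{\mathrm{KL}(q\|Q_{0:T}):\ \mathrm{KL}(q\|V_{0:T})\le T\log D\}.$$

So sparse PVMC can be read as variational inference over all trajectory laws within $\log D$ nats per step of the proposal.

### 3.2 The filtering and smoothing marginals

Bounds that hold at every time-step require stronger assumptions.

**Assumption B.** There are constants $\kappa\ge1$ and $r\ge0$ with the following properties.

1. The densities of $P$, $M_t$ and $V_t$ with respect to a probability measure $\mu$ lie in $[1/\kappa,\kappa]$. So does $H_t(y_t\mid\cdot)$, after rescaling by a factor that may depend on $t$ and $y_t$. Some set has $\mu$-measure strictly between 0 and 1.
2. The proposal $V_t$ uses the data only through $y_{t-r:t+r}$. The wiring $A_t$ uses no observation after time $t+r$.
3. The data are generated by some SSM whose transition densities, with respect to a probability measure, lie in $[1/\kappa,\kappa]$. Its observation kernels are arbitrary.

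Condition 3 covers data from the fitted model. It also covers every fixed data sequence. Stationarity is not required.

For $s\le t$, let $V_{s,t}$ be the law of the proposal chain $x_{s:t}$ started from $\mu$. Let $Q_{s,t}$ be the posterior of $x_{s:t}$ given $y_{s+1:t}$, for the model started from $\mu$ at time $s$. Put

$$m_{s,t}(p)=\int\Big(\frac{dQ_{s,t}}{dV_{s,t}}\Big)^pdV_{s,t},\qquad \bar m_{s,t}(p)=\mathbb E\,m_{s,t}(p),\qquad \bar k_{s,t}=\mathbb E\,\mathrm{KL}(Q_{s,t}\|V_{s,t}).$$

For $1<p\le2$, define the rates

$$h=\lim_{n\to\infty}\frac1n\sup_s\bar k_{s,s+n},\qquad h_p=\lim_{n\to\infty}\frac{1}{(p-1)n}\log\sup_s\bar m_{s,s+n}(p).$$

In the stationary case, this $h$ agrees with that of Remark 3.1.

**Proposition 3.2.** *Under Assumption B these limits exist, $(p-1)h_p$ is convex in $p$, and $h\le h_p\le h+C(p-1)$.*

*Proof.* See Appendix C.1.

We measure accuracy by the time-uniform mean squared error

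$$\mathrm{Err}_N=\sup_{t\ge0}\ \sup_{|f|\le1}\ \mathbb E\big[(\hat\eta_tf-\eta_tf)^2\big].$$

**Theorem 3.2.** *Suppose Assumption B holds, use either rule, and let $1<p\le2$. The constants $c,C>0$ below do not depend on $N$, $T$ or the wiring.*

1. *If $\log D<h$, every wiring of degree $D$ has $\mathrm{Err}_N\ge c$.*
2. *If $\log D>h_p$, the shuffled wiring has $\mathrm{Err}_N\le CN^{1-p}$ and $\mathbb E\log(L_T/\hat L_T)\le C(T+1)N^{1-p}$.*
3. *If $\log D<h_p$, every wiring of degree $D$ has $\mathrm{Err}_N\ge cN^{1-p}$. In all cases, $\mathrm{Err}_N\ge c/N$.*

*Consequently, if $\log D>h$, the least error among wirings of degree $D$ is*

$$N^{-\nu+o(1)},\qquad \nu=\sup\{p-1:\ 1<p\le2,\ h_p<\log D\}\in(0,1],$$

*as $N\to\infty$ through multiples of $D$. The shuffled wiring attains this exponent.*

*Proof.* See Appendix C.

There are therefore three regimes.

| Degree | Best time-uniform mean squared error |
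|---|---|
| $\log D<h$ | bounded away from zero |
| $h<\log D<h_2$ | $N^{-\nu+o(1)}$, where $h_{1+\nu}=\log D$ |
| $\log D>h_2$ | of order $1/N$ |

**Smoothing:** The summation rule gives the trajectory $(X_0^{n_0},\dots,X_T^{n_T})$ a weight proportional to

$$K_0(X_0^{n_0})\prod_{t=1}^TA_t^{n_tn_{t-1}}K_t(X_t^{n_t},X_{t-1}^{n_{t-1}}).$$

Call the resulting probability measure $\hat Q_{0:T}$. For the shuffled wiring, one forward and one backward pass compute all its adjacent pair marginals with $\mathcal O(TND)$ work.

**Theorem 3.3.** *Suppose Assumption B holds, $1<p\le2$ and $\log D>h_p$. Use the summation rule with the shuffled wiring. For all $1\le t\le T$, and all functions $f(x_t,x_{t-1})$ with $|f|\le1$, possibly depending on the data,*

$$\mathbb E\big[(\hat Q_{0:T}f-Q_{0:T}f)^2\big]\le CN^{1-p}.$$

*The constant $C$ does not depend on $t$, $T$, $N$ or $f$.*

*Proof.* See Appendix D.

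The exponent is optimal, because filtering is the case $t=T$.

**Remark 3.3.** With the proposal held fixed, the gradient in the model parameters is $\nabla\log\hat L_T=\sum_t\hat Q_{0:T}(\nabla\log K_t)$. If the $\nabla\log K_t$ are uniformly bounded, then $T^{-1}\nabla\log\hat L_T$ estimates $T^{-1}\nabla\log L_T$ with mean squared error $\mathcal O(N^{1-p})$, uniformly in $T$.

## 4 Related work

Sums over all combinations of independent particles appear in tensor Monte Carlo (Aitchison, 2019) and product-form estimation (Kuntz et al., 2022). Brady et al. (2026) show that the PVMC bound dominates the IWAE bound, and prove convergence at a fixed horizon when trajectory weights have finite variance. Theorem 3.1 interpolates between the two estimators and needs no such variance. For independent samples, Chatterjee and Diaconis (2018) show that importance sampling needs about $e^{\mathrm{KL}}$ draws when the log-weight concentrates. Our threshold is the analogue per step, and it constrains the degree rather than the sample size.

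With doubly stochastic matrices, the resampling rule is the $\alpha$SMC algorithm of Whiteley et al. (2016). They obtain time-uniform convergence by adapting the matrices to keep the effective sample size large. Heine and Whiteley (2017) show that local exchange can lose the time-uniform Monte Carlo rate.

The closest result is due to Sen and Thiery (2019). For strongly mixing models with potentials in $[1/\kappa_g,\kappa_g]$, they prove the time-uniform Monte Carlo rate when a fixed doubly stochastic matrix has second singular value below $\kappa_g^{-2}$. For large $N$, this requires a degree of at least about $\kappa_g^4$. For random matrices they prove a fixed-horizon central limit theorem, using a limiting $p=2$ version of the recursion in Lemma A.1. Theorem 3.2 locates the sharp threshold for the Monte Carlo rate, proves converses against adaptive wirings, and identifies the intermediate regime.

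Several of our tools come from directed polymers. On a tree with independent weights, the entropy and moment thresholds are due to Kahane and Peyrière (1976) and Biggins (1977). In that setting, the formula of Theorem 3.1 is the free energy of Derrida and Spohn (1988), proved by Buffet et al. (1993). Cook and Derrida (1990) relate it to products of sparse random matrices, and Comets et al. (2019) study the complete graph. Appendix B uses the size-biasing argument of Lyons (1997). The link between free energy and squared weights in Lemma C.2 follows Carmona and Hu (2002) and Comets et al. (2003). The equation for $\nu$ resembles that for the error exponent of convolutional codes (Viterbi, 1967).

A finite particle system eventually leaves any tree approximation, and its normalised weights occasionally collapse. The main new step, in Appendix C.4, controls recovery from such collapses throughout the range $\log D>h$.

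## 5 Examples

### 5.1 Linear Gaussian dynamics: the variational gap

Let the state consist of $d$ independent stationary AR(1) chains, each with unit variance and correlation $\rho\in(0,1)$. Take uninformative observations and $V_t=\mathcal N(0,I)$. The proposal marginals are exact, so the only error comes from factorisation.

Here $h=-\frac d2\log(1-\rho^2)$. The covariance eigenvalues of $x_{0:T}$ lie in a fixed compact subset of $(0,\infty)$. The divergence $\mathrm R_\beta$ is a sum over these eigenvalues of a jointly continuous function of the eigenvalue and $\beta\le1$. Hence $h_-=h$, and Theorem 3.1 shows that the gap per step can be closed exactly when

$$D\ge(1-\rho^2)^{-d/2}.$$

For $d=1$, pairs suffice up to $\rho=\sqrt3/2$. Yet for $\rho>1/3$ and large $T$, the top eigenvalue exceeds 2, so a trajectory weight has infinite variance.

### 5.2 The bootstrap filter: state estimation

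Let $V_t=M_t$, and let the data come from a time-homogeneous model satisfying Assumption B. Then $h$ is the mutual information rate between states and observations (Appendix C.1). Time-uniform convergence thus requires $2^b$ successors per particle when each observation carries $b$ bits about the states.

For instance, let the states be independent and uniform on 100 symbols. Each observation is correct with probability $1/2$, and is otherwise uniform on the other symbols. Then $e^h=50/\sqrt{99}\approx5.03$ and $e^{h_2}=2500/99\approx25.25$.

- For $D\le5$, no wiring converges uniformly in time.
- For $6\le D\le25$, the optimal rate is slower than the Monte Carlo rate. At $D=10$ it has $\nu\approx0.28$.
- For $D\ge26$, random groups attain the Monte Carlo rate.

The spectral condition of Sen and Thiery asks here for a degree of at least about $99^2$.

## 6 Conclusion

The interaction that these particle methods need is set by a divergence rate and does not grow with the number of particles. Under Assumption B, neither resampling nor adaptive wiring improves the threshold or the exponent for a given factorised proposal.

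Three limitations remain. Theorems 3.2 and 3.3 need bounded densities. We do not settle time-uniform convergence at $\log D=h$. Finally, the $\mathcal O(TND)$ work refers to sequential evaluation: the parallel scan of PVMC still applies, but its matrix products become dense.

## A Proof of Proposition 3.1

Let $\mathcal F_t$ be generated by the whole record and by the algorithm up to time $t$. Define

$$S_t^{(p)}(f)=\sum_i(W_t^i)^pf(X_t^i),\qquad \mathsf K_t^{(p)}f(x)=\int K_t(x',x)^pf(x')\,V_t(dx'\mid x).$$

Put $\mathsf K_{s,t}^{(p)}=\mathsf K^{(p)}_{s+1}\cdots\mathsf K^{(p)}_t$. We drop the superscript when $p=1$.

**Lemma A.1.** *Let $f\ge0$. For either rule, every wiring of degree $D$ and $0<p\le1$,*

$$\mathbb E[S_t^{(p)}(f)\mid\mathcal F_{t-1},A_t]\le D^{1-p}S_{t-1}^{(p)}(\mathsf K_t^{(p)}f).\tag{1}$$

*For $p\ge1$ the inequality is reversed. For the shuffled wiring, under Assumption B and for $1<p\le2$,*

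$$\mathbb E[S_t^{(p)}(f)\mid\mathcal F_{t-1}]\le D^{1-p}S_{t-1}^{(p)}(\mathsf K_t^{(p)}f)+CN^{1-p}\hat L_{t-1}^p\|\mathsf K_t^{(p)}f\|_\infty.\tag{2}$$

*Proof.* Write $b^{ij}=A_t^{ij}W_{t-1}^j$ and $x^j=X_{t-1}^j$. Given $\mathcal F_{t-1}$ and $A_t$, the mean of $(W_t^i)^pf(X_t^i)$ under resampling is

$$\sum_jb^{ij}\Big(\sum_lb^{il}\Big)^{p-1}\mathsf K_t^{(p)}f(x^j).$$

Under summation it is

$$\sum_jb^{ij}\int K_t(x,x^j)\Big(\sum_lb^{il}K_t(x,x^l)\Big)^{p-1}f(x)\,V_t(dx).$$

Terms with a vanishing prefactor are read as zero. In both cases, keeping only $l=j$ in the bracket gives $\sum_j(b^{ij})^p\mathsf K_t^{(p)}f(x^j)$. This is an upper bound if $p\le1$ and a lower bound if $p\ge1$. By Jensen's inequality, $\sum_i(A_t^{ij})^p$ is at most $D^{1-p}$ in the first case and at least $D^{1-p}$ in the second. This proves (1) and its reverse.

For (2), the shuffled wiring has $\sum_i(A_t^{ij})^p=D^{1-p}$. Use $(u+v)^{p-1}\le u^{p-1}+v^{p-1}$ and $K_t(x,x^l)\le CK_t(x,x^j)$. The terms with $l\ne j$ then contribute at most

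$$C\|\mathsf K_t^{(p)}f\|_\infty\sum_jW_{t-1}^j\Big(\frac1D\sum_{l\sim j}W_{t-1}^l\Big)^{p-1},$$

where $l\sim j$ ranges over the other members of the group of $j$. The inner bracket has mean at most $\frac{D-1}{D(N-1)}\hat L_{t-1}\le\hat L_{t-1}/N$. Jensen's inequality gives (2). ∎

Now put

$$\mathcal V_T(\beta)=\log\int\prod_{t=0}^TK_t^\beta\,dV_{0:T}=\beta\log L_T-(1-\beta)\mathrm R_\beta(Q_{0:T}\|V_{0:T}).\tag{3}$$

Since $\hat L_T^\beta\le S_T^{(\beta)}(1)$, iterating (1) gives $\mathbb E[\hat L_T^\beta\mid y]\le(ND^T)^{1-\beta}e^{\mathcal V_T(\beta)}$. Proposition 3.1 follows by Jensen's inequality. ∎

## B Proof of Theorem 3.1

Proposition 3.1 gives $\Delta_N\ge\Delta^*(D)$. We prove the matching bound in four steps.

**Step 1: decoupling into blocks.** Define the energy of a block of length $b$, and its free energy, by

$$\mathcal E_b(x_{1:b})=\sum_{t=2}^b\log K_t(x_t,x_{t-1})-\phi_1(x_1)-\phi_b(x_b),\qquad F_b(\beta)=\mathbb E\log\int e^{\beta\mathcal E_b}dV_{1:b}.$$

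Assumption A gives

$$\mathcal E_{b+b'}\ge\mathcal E_b+\mathcal E_{b'}\circ\tau^b,\qquad \sum_{t=0}^T\log K_t\ge\mathcal E_T-2\phi_0,\tag{4}$$

where $\tau$ shifts both states and data.

For $0<\beta\le1$, the variable $\beta^{-1}\log\int e^{\beta\mathcal E_b}dV$ lies between $\int\mathcal E_b\,dV$ and $\sum_{t=1}^b\log^+\sup_xH(y_t\mid x)$. Hence $|F_b(\beta)|\le C\beta b$, and $F_b$ is convex and continuous on $(0,1]$. Likewise $|\mathbb E\log L_T|\le CT$. By (4), $F_b$ is superadditive in $b$, so

$$\Lambda(\beta)=\lim_bF_b(\beta)/b=\sup_bF_b(\beta)/b$$

exists. We claim that

$$T^{-1}\mathbb E\,\mathcal V_T(\beta)\to\Lambda(\beta)\qquad\text{for }0<\beta<1.\tag{5}$$

The lower bound follows from (4). For the upper bound, let $q\propto\prod_tK_t^\beta\,V_{0:T}$. Put $k=\mathrm{KL}(q\|V_{0:T})$ and $e=q(\sum_t\log K_t)$, both of which are finite. Then $\mathcal V_T(\beta)=\beta e-k$, and the Gibbs variational principle gives $e-k\le\log L_T$. Therefore

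$$(1-\beta)k\le\beta\log L_T-\mathcal V_T(\beta),$$

so $\mathbb Ek\le C_\beta T$. The same principle gives $a\sum_tq(\phi_t)\le k+\sum_t\log V_t(e^{a\phi_t})$, so $\sum_t\mathbb Eq(\phi_t)\le C_\beta T$. We can thus choose deterministic times $u\le\sqrt T$ and $v\ge T-\sqrt T$ with

$$\mathbb Eq(\phi_u+\phi_{u+1}+\phi_v)\le C_\beta\sqrt T.$$

Since $V_{0:T}$ is a product measure, the chain rule gives

$$k\ge\mathrm{KL}(q_{0:u}\|V_{0:u})+\mathrm{KL}(q_{u+1:v}\|V_{u+1:v})+q\big[\mathrm{KL}(q_{v+1:T}(\cdot\mid x_{0:v})\|V_{v+1:T})\big].$$

Split $e$ over the same three segments, and apply the variational principle to each. The two outer segments contribute at most $C\sqrt T$ in expectation, by the bound on $H$. The factor $K_{u+1}$ and the boundary terms of the middle energy contribute at most $C_\beta\sqrt T$. Hence $\mathbb E\mathcal V_T(\beta)\le F_{v-u}(\beta)+C_\beta\sqrt T$, which proves (5).

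Let $\psi(\beta)=[\Lambda(\beta)+(1-\beta)\log D]/\beta$. By (3) and (5),

$$\Delta^*(D)=\limsup_TT^{-1}\mathbb E\log L_T-\inf_{0<\beta<1}\psi(\beta).$$

It remains to show that

$$\liminf_{N\to\infty}\ \liminf_{T\to\infty}\ T^{-1}\mathbb E\log\hat L_T\ \ge\ \inf_{0<\beta<1}\psi(\beta).\tag{6}$$

**Step 2: the tree.** Fix $b$. Let $q(\cdot\mid y)$ be a law on $x_{1:b}$ with a positive density $w$ relative to $V_{1:b}$. Suppose that

$$\bar k=\mathbb E\,\mathrm{KL}(q\|V_{1:b})<b\log D.$$

As in Step 1, $\mathbb Eq(|\mathcal E_b|)<\infty$. Put $\bar e=\mathbb Eq(\mathcal E_b)$.

Given $y$, label the vertices of a $D$-ary tree independently, using $V_t$ at depth $t\ge1$. Let $\mathbb P$ be the joint law of data and labels. A superscript $(l)$ denotes the shift to the $l$-th block of $b$ levels. Summing over paths $\gamma$ of length $Lb$ from the root, define

$$Y_L=D^{-Lb}\sum_\gamma\exp\sum_{l\le L}\mathcal E_b^{(l)}(\gamma),\qquad U_L=D^{-Lb}\sum_\gamma\prod_{l\le L}w^{(l)}(\gamma).$$

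We show that

$$\liminf_LL^{-1}\mathbb E\log Y_L\ge\bar e-\bar k.\tag{7}$$

Define $\mathbb P^*$ by choosing a uniform infinite ray and drawing its blocks independently from the laws $q^{(l)}$. All other labels are drawn as before. On the data and the first $Lb$ levels of labels, $d\mathbb P^*/d\mathbb P=U_L$.

Let $w_t$ be the marginal density of the first $t$ labels of the ray relative to $V_{1:t}$, evaluated at those labels. Grouping paths by where they leave the ray gives

$$\mathbb E^*[U_L\mid y,\text{ the ray and its labels}]\le\sum_{t\ge0}D^{-t}w_t .$$

The data and the blocks of the ray form an ergodic sequence, since they are a factor of the product of $\tau^b$ with an independent identically distributed sequence. The ergodic theorem therefore gives $\limsup_tt^{-1}\log w_t\le\bar k/b<\log D$. Incomplete blocks do not affect this, because the positive parts of their log-densities are stationary and integrable.

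So the series is finite almost surely. Since $1/U_L$ is a positive $\mathbb P^*$-martingale, $U_L$ has a limit $U_\infty$, and Fatou's lemma shows that it is finite $\mathbb P^*$-almost surely. Hence $\mathbb P^*\ll\mathbb P$ with density $U_\infty$, and $\mathbb E[U_\infty\mid y]=1$.

Because $w>0$, the event $\{U_\infty>0\}$ is a tail event of the labels given $y$. It therefore has $\mathbb P$-probability one, and so $\mathbb P\ll\mathbb P^*$.

Jensen's inequality gives

$$\log Y_L\ge\log U_L+\mathbb E^*\Big[\sum_{l\le L}(\mathcal E_b^{(l)}-\log w^{(l)})(\text{ray})\ \Big|\ y,\text{ labels to depth }Lb\Big].$$

By the $L^1$ ergodic theorem, the last term divided by $L$ tends to $\bar e-\bar k$ in $L^1(\mathbb P^*)$, and hence in $\mathbb P$-probability. Also, $L^{-1}\log Y_L$ is bounded below by an average of identically distributed integrable block energies. Its negative part is therefore uniformly integrable, and (7) follows.

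**Step 3: from the tree to the shuffled wiring.** Let $n=Lb$. Divide the times $1,\dots,T$ into stretches of $n$ steps, each made of $L$ blocks. Treat time 0 and any leftover times as blocks of length one.

By (4), $\hat L_T$ does not increase if the log-weight of each path is replaced by the sum of its block energies. The resulting sum is obtained by applying one nonnegative matrix per stretch to the uniform vector. These matrices are independent given $y$.

For a probability vector $v$ and a nonnegative matrix $G$ with column sums $z^j$,

$$\log(\mathbf 1^\top Gv)\ge\sum_jv^j\log z^j.$$

Because of the shuffling, all column sums of one stretch have the same law given $y$. By stationarity,

$$\mathbb E\log\hat L_T\ge\lfloor T/n\rfloor\,\mathbb E\log z^1-Cn.$$

As $N\to\infty$, the descendants of one particle over $n$ steps form a $D$-ary tree with probability tending to one. Given such a wiring, $z^1$ has the law of $Y_L$. Given any other wiring, Jensen's inequality bounds the mean of $\log z^1$ below by $-Cn$. Letting $T$, then $N$, then $L$ tend to infinity, (7) shows that the left side of (6) is at least $(\bar e-\bar k)/b$.

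**Step 4: optimising over $q$ and $b$.** The objective $\bar e-\bar k$ is concave in $q$. The constraint on $\bar k$ is convex and holds strictly at $q=V_{1:b}$. Lagrange duality, with multiplier $1/\beta-1$, and the variational principle give

$$\sup_{q:\ \bar k<b\log D}\frac{\bar e-\bar k}b=\min_{0<\beta\le1}\psi_b(\beta),\qquad \psi_b(\beta)=\frac{F_b(\beta)/b+(1-\beta)\log D}{\beta}.$$

Since $|F_b(\beta)|\le C\beta b$, the minimisers lie in a fixed interval $[\beta_0,1]$ with $\beta_0>0$. Along $b=2^j$, the continuous functions $\psi_b$ increase to $\psi$. By compactness, their minima converge to $\min_{[\beta_0,1]}\psi$. Convexity of $\Lambda$ gives $\psi(1)\ge\limsup_{\beta\uparrow1}\psi(\beta)$, so this minimum is at least $\inf_{(0,1)}\psi$. This proves (6). ∎

## C Proofs of Proposition 3.2 and Theorem 3.2

Assumption B holds throughout. The constants $c,C$, and those implicit in $\asymp$, do not depend on $N$, the wiring or any time index. The constants $c_n,C_n$ may also depend on a block length $n$.

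### C.1 Preliminaries and proof of Proposition 3.2

For $0<p\le2$, the kernels $\mathsf K_t^{(p)}$ have $\mu$-densities $\asymp1$. Let $\ell_{s,t}=\mu(\mathsf K_{s,t}1)$. For $s\le t\le u$, it follows that

$$\mathsf K_{s,t}^{(p)}1(x)\asymp\ell_{s,t}^p\,m_{s,t}(p),\qquad \ell_{s,u}\asymp\ell_{s,t}\ell_{t,u},\qquad m_{s,u}(p)\asymp m_{s,t}(p)\,m_{t,u}(p).\tag{8}$$

For nonnegative functions $F$ of $y_{\le t}$ and $G$ of $y_{>t}$, condition 3 gives

$$\mathbb E[FG]\asymp\mathbb E[F]\,\mathbb E[G].\tag{9}$$

Let $\mathcal G_s$ be generated by $y_{\le s+r}$ and the algorithm up to time $s$. By (8), $m_{s,t}\asymp m_{(s+2r)\wedge t,\,t}$, and the latter depends only on $y_{>s+r}$. Condition 2 and (9) now give

$$\mathbb E[m_{s,t}(p)\mid\mathcal G_s]\asymp\bar m_{s,t}(p),\qquad \bar m_{s,u}(p)\asymp\bar m_{s,t}(p)\,\bar m_{t,u}(p).\tag{10}$$

Hence $h_p$ exists by Fekete's lemma. The function $(p-1)h_p$ is convex because each $\log\bar m_{s,t}$ is.

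**Lemma C.1.** *For $0<p\le2$,*

$$0\le\log\bar m_{s,t}(p)-(p-1)\bar k_{s,t}\le C(p-1)^2(t-s).$$

*Proof.* Draw $X\sim Q_{s,t}$ given $y$, and let $\xi=\log(dQ_{s,t}/dV_{s,t})(X)$. Then $\bar m_{s,t}(p)=\mathbb Ee^{(p-1)\xi}$ and $\bar k_{s,t}=\mathbb E\xi$. The first inequality is Jensen's.

For the second we use a standard fact. Suppose each kernel of a Markov chain dominates $c$ times some probability measure. Then a function of $n$ consecutive states with bounded differences is sub-Gaussian with variance proxy $Cn$. Indeed, two continuations of the chain can be coupled to meet in geometric time, so the Doob martingale has bounded increments and Azuma's inequality applies.

Given $y$, the forward and backward kernels of $Q_{s,t}$ have densities $\asymp1$, and $\xi$ has bounded differences. So the fact applies to $\xi$ given $y$.

It also applies to $\mathbb E[\xi\mid y]$, viewed as a function of the chain of states and observations that generates the data. To see this, change one observation $y_u$. This changes the function $\xi$ by at most $C$, and changes $Q_{s,t}$ only by reweighting $x_u$. The two posteriors share their forward kernels after $u$ and their backward kernels before $u$. Their pair marginals at distance $j$ from $u$ thus differ by at most $Ce^{-cj}$ in total variation. Since $\xi$ is a constant plus a sum of bounded pair terms, $\mathbb E[\xi\mid y]$ changes by at most $C$.

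Combining the two sub-Gaussian bounds proves the lemma. ∎

By Lemma C.1, all limit points of $n^{-1}\sup_s\bar k_{s,s+n}$ lie in $[h_p-C(p-1),h_p]$. Letting $p\downarrow1$ completes the proof of Proposition 3.2.

The same coupling shows that changing the initial law of the model, the proposal or the data-generating chain changes $\bar k_{s,t}$ by $\mathcal O(1)$. This identifies $h$ with the rate in Remark 3.1 in the stationary case, and with the mutual information rate in Section 5.2. The lemma also holds for the pair $(Q_{0:T},V_{0:T})$. With Jensen's inequality it gives $\mathbb E\,\mathrm R_\beta\ge\mathbb E\,\mathrm{KL}-C(1-\beta)T$, so $h_-=h$ when both assumptions hold.

### C.2 Reduction to the effective sample size

Let $I_u=\sum_i(\bar W_u^i)^2$ be the inverse effective sample size, and put $\bar I=\sup_u\mathbb EI_u$. For a fixed terminal time $t$, define

$$Z_u=S_u(\mathsf K_{u,t}1)\quad(0\le u\le t),\qquad Z_{-1}=L_t .$$

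Given $y$, this is a martingale by Lemma A.1. It satisfies $Z_t=\hat L_t$, and $Z_u\asymp\hat L_u\ell_{u,t}$ for $u\ge0$.

**Lemma C.2.** *For every wiring, $\mathrm{Err}_N\asymp\bar I$. Moreover, for $s\ge-1$ and $t=s+n$,*

$$\mathbb E\log(Z_s/Z_t)\le Cn\bar I,\qquad \mathbb E(Z_t/Z_s-1)^2\le C_n\bar I.\tag{11}$$

*Proof.* We have $W_u^i\asymp a_u^i$ and $\hat L_u\asymp\hat L_{u-1}$. Hence $I_u'=\sum_i(a_u^i/\hat L_{u-1})^2\asymp I_u$. At $u=0$, read $a_0^i=1/N$, $\hat L_{-1}=1$ and $\mathcal F_{-1}=\sigma(y)$. Conditional independence of the particles gives

$$\mathrm{Var}[S_u(g)\mid\mathcal F_{u-1},A_u]\le C\|g\|_\infty^2\hat L_{u-1}^2I_u'.\tag{12}$$

So $Z_u/Z_{u-1}\asymp1$ has conditional mean one and conditional variance at most $CI_u'$. The first bound in (11) follows because $-\log z\le1-z+C(z-1)^2$ for $z\asymp1$. The second follows from orthogonality of martingale increments.

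For the upper bound on $\mathrm{Err}_N$ we use the usual telescoping argument, as in Whiteley et al. (2016). Let $|f|\le1$. Put $\theta_u=S_u(\mathsf K_{u,t}f)/Z_u$ and $\theta_{-1}=\eta_tf$, so that $\theta_t=\hat\eta_tf$. Then

$$\theta_u-\theta_{u-1}=S_u(g_u)/Z_u,\qquad g_u=\mathsf K_{u,t}(f-\theta_{u-1}),$$

and $S_u(g_u)$ has conditional mean zero.

The function $\mathsf K_{u,t}f/\mathsf K_{u,t}1$ has oscillation at most $2e^{-c(t-u)}$, since the posterior kernels have densities $\asymp1$. The number $\theta_{u-1}$ is an average of this function. Hence $\|g_u\|_\infty\le Ce^{-c(t-u)}\ell_{u,t}$. By (12) and Minkowski's inequality,

$$\|\hat\eta_tf-\eta_tf\|_2\le C\sum_{u\le t}e^{-c(t-u)}(\mathbb EI_u)^{1/2}\le C\bar I^{1/2}.\tag{13}$$

This remains true if $f$ depends on the data and on randomness that is independent of the algorithm given the data.

For the lower bound, let $f=1$ on a set with $\mu$-measure in $(0,1)$, and $f=-1$ elsewhere. Consider $W_t^i(f(X_t^i)-\eta_tf)$, given $\mathcal F_{t-1}$ and $A_t$. It is at least $ca_t^i(1-\eta_tf)$ with probability at least $c$. It is at most $-ca_t^i(1+\eta_tf)$ with probability at least $c$. Its variance is therefore at least $c(a_t^i)^2$. Summing over $i$ and using $\hat L_t\le C\hat L_{t-1}$ gives $\mathbb E(\hat\eta_tf-\eta_tf)^2\ge c\,\mathbb EI_t$. ∎

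### C.3 Proof of part 1

Let $\gamma=(h-\log D)/3>0$. For every large $n$ there is an $s$ with $\bar k_{s,s+n}\ge n(\log D+2\gamma)$. Put $t=s+n$. By Lemma C.1, we can fix $\beta<1$, independently of $n$, such that

$$\bar m_{s,t}(\beta)\le e^{-(1-\beta)n(\log D+\gamma)}.$$

Now use (1), (8) and $\sum_i(\bar W_s^i)^\beta\le N^{1-\beta}$ to obtain

$$\mathbb E(Z_t/Z_s)^\beta\le C(ND^n)^{1-\beta}\bar m_{s,t}(\beta)\le CN^{1-\beta}e^{-(1-\beta)\gamma n}.$$

By Jensen's inequality and (11),

$$Cn\bar I\ge\frac{1-\beta}\beta(\gamma n-\log N)-C.$$

Letting $n\to\infty$ gives $\bar I\ge c$, and Lemma C.2 completes the proof. ∎

### C.4 Proof of part 2

Define

$$\Phi_u=\sum_i(\bar W_u^i)^p\in[N^{1-p},1],\qquad g_{s,t}=D^{(t-s)(1-p)}\bar m_{s,t}(p).$$

For a block from $s$ to $t=s+n$, let

$$U_u=\frac{S_u^{(p)}(1)}{(\hat L_s\ell_{s,u})^p},\qquad Z=\frac{Z_t}{Z_s},\qquad\text{so that}\qquad\Phi_t\asymp U_t/Z^p.\tag{14}$$

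Since $h_p<\log D$, we have $g_{s,u}\le Ce^{-c(u-s)}$. Iterate (2), then apply (8) and (10). For $s\le u\le t$ this gives

$$\mathbb E[U_u\mid\mathcal G_s]\le Ce^{-c(u-s)}\Phi_s+C_nN^{1-p}.\tag{15}$$

Next we control the normaliser $Z$. The variable $Z-1$ is a sum of martingale differences indexed by time $u\in(s,t]$ and particle $i$. They are the conditionally centred versions of

$$W_u^i\,\mathsf K_{u,t}1(X_u^i)/Z_s\ \asymp\ W_u^i/(\hat L_s\ell_{s,u}).$$

For martingale differences and $1\le p\le2$, von Bahr and Esseen (1965) give $\mathbb E|\sum_j\xi_j|^p\le2\sum_j\mathbb E|\xi_j|^p$. Together with (15), this yields

$$\mathbb E[|Z-1|^p\mid\mathcal G_s]\le C\sum_{u=s+1}^t\mathbb E[U_u\mid\mathcal G_s]\le C_*\Phi_s+C_nN^{1-p}.\tag{16}$$

The constant $C_*\ge1$ does not depend on $n$.

For $N\ge N_0(n)$, the right side of (16) is at most $C_*+1$. Since $\mathbb E[Z\mid\mathcal G_s]=1$, Hölder's inequality gives

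$$\tfrac12\le\mathbb E[Z\mathbf 1_{Z\ge1/2}\mid\mathcal G_s]\le\mathbb E[Z^p\mid\mathcal G_s]^{1/p}\,\mathbb P(Z\ge\tfrac12\mid\mathcal G_s)^{1-1/p}.$$

So $\mathbb P(Z\ge\frac12\mid\mathcal G_s)\ge\vartheta$ for some $\vartheta\in(0,\frac12]$ independent of $n$. This holds even when the weights at time $s$ have collapsed. Combining it with Markov's inequality in (16),

$$\mathbb P(Z<\tfrac12\mid\mathcal G_s)\le\min\{4C_*\Phi_s,\ 1-\vartheta\}+C_nN^{1-p}.$$

Let $\delta=1/(8C_*)$ and $\Psi_u=\min\{\Phi_u,\delta\}$. On $\{Z\ge\frac12\}$, bound $\Psi_t$ by $CU_t$ using (14). On the complement, bound it by $\delta$. Then

$$\mathbb E[\Psi_t\mid\mathcal G_s]\le Ce^{-cn}\Phi_s+\min\{\tfrac12\Phi_s,\ (1-\vartheta)\delta\}+C_nN^{1-p}.$$

The minimum is at most $(1-\vartheta)\Psi_s$, and $\Phi_s\le\Psi_s/\delta$. Fix $n$ so large that $Ce^{-cn}/\delta\le\vartheta/2$. We obtain

$$\mathbb E\Psi_{s+n}\le(1-\vartheta/2)\,\mathbb E\Psi_s+C_nN^{1-p}.$$

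For $s<n$ we have $\bar W_s^i\le C_n/N$, because the shuffled wiring is doubly stochastic. Iterating the last inequality therefore gives

$$\sup_t\mathbb E\Phi_t\le CN^{1-p}.\tag{17}$$

For $N<N_0(n)$, this holds after enlarging $C$. Since $I_t\le\Phi_t$, Lemma C.2 gives both claims. For the gap, take $s=-1$ in (11). ∎

### C.5 Proof of part 3 and of the final statement

The bound $c/N$ follows from $I_t\ge1/N$ and Lemma C.2.

Now suppose $h_p>\log D$, and use the notation (14) for an arbitrary wiring. The reverse of (1), with (8) and (10), gives $\mathbb EU_t\ge c\,g_{s,t}\,\mathbb E\Phi_s$. Also $U_t\le C_n$, and (11) gives $\mathbb P(Z>2)\le C_n\bar I$. Hence

$$\mathbb E\Phi_{s+n}\ge c\,\mathbb E[U_t\mathbf 1_{Z\le2}]\ge c'g_{s,s+n}\,\mathbb E\Phi_s-C_n\bar I,$$

where $c'$ does not depend on $n$.

Recall that $g_{s,s+n}\ge c_n$ and $\Phi_s\ge N^{1-p}$. So there is an $\varepsilon_n>0$ such that $\bar I\le\varepsilon_nN^{1-p}$ implies

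$$\mathbb E\Phi_{s+n}\ge\tfrac12c'g_{s,s+n}\,\mathbb E\Phi_s\qquad\text{for all }s.$$

Suppose this holds. Iterating over $L$ blocks and using (10),

$$1\ge\mathbb E\Phi_{s+Ln}\ge(c'')^L\,g_{s,s+Ln}\,N^{1-p},$$

with $c''$ independent of $n$. Take the supremum over $s$, take $L$-th roots, and let $L\to\infty$. This gives

$$1\ge c''\exp\{n(p-1)(h_p-\log D)\},$$

which is false for a sufficiently large fixed $n$. For that $n$ we must have $\bar I>\varepsilon_nN^{1-p}$. Lemma C.2 gives part 3.

Finally, let $\log D>h$. By Proposition 3.2, the convex function $(p-1)(h_p-\log D)$ is negative just to the right of $p=1$. It is therefore negative on $(1,1+\nu)$ and, if $\nu<1$, positive on $(1+\nu,2]$. Parts 2 and 3 then give the exponent $\nu$. ∎

## D Proof of Theorem 3.3

Define backward weights by $B_T^i=1/N$ and

$$B_{u-1}^j=\sum_iA_u^{ij}K_u(X_u^i,X_{u-1}^j)B_u^i .$$

This is the summation rule in reversed time, with the transposed wiring, which is again shuffled. Its kernels have densities $\asymp1$ and depend on bounded windows of data. Its window moments agree with $m_{s,t}(p)$ up to constants, and (9) is symmetric in time. These are the only properties used to prove (13) and (17), so both hold for the backward system.

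Let $\bar B_t^i$ be the normalised backward weights, and put

$$\tilde\Phi_t=\sum_i(\bar B_t^i)^p,\qquad \hat\zeta_t=\sum_i\bar B_t^i\delta_{X_t^i},\qquad \zeta_t(dx)\propto\mathsf K_{t,T}1(x)\,V_t(dx).$$

For a bounded function $\varphi(x_t,x_{t-1})$, define

$$\sigma(\varphi)=(\zeta_t\otimes\eta_{t-1})(\varphi),\qquad \hat\sigma(\varphi)=\sum_{i,j}A_t^{ij}c_{ij},\qquad c_{ij}=N\bar B_t^i\bar W_{t-1}^j\varphi(X_t^i,X_{t-1}^j).$$

Then $Q_{0:T}f=\sigma(K_tf)/\sigma(K_t)$ and $\hat Q_{0:T}f=\hat\sigma(K_tf)/\hat\sigma(K_t)$. Therefore

$$\hat Q_{0:T}f-Q_{0:T}f=\frac{(\hat\sigma-\sigma)(K_tf)-(\hat Q_{0:T}f)\,(\hat\sigma-\sigma)(K_t)}{\sigma(K_t)}.$$

The left side is at most 2 in absolute value, and $\sigma(K_t)\ge c$. So it suffices to prove, for $|\varphi|\le C$, that

$$\mathbb E\big[1\wedge(\hat\sigma(\varphi)-\sigma(\varphi))^2\big]\le CN^{1-p}.\tag{18}$$

Given the data, three objects are independent: the forward system up to time $t-1$, the backward system down to time $t$, and $A_t$. The mean of $\hat\sigma(\varphi)$ over $A_t$ is $\sigma'(\varphi)=(\hat\zeta_t\otimes\hat\eta_{t-1})(\varphi)$. Applying (13) to one factor at a time gives

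$$\mathbb E(\sigma'(\varphi)-\sigma(\varphi))^2\le CN^{1-p}.$$

The matrix $A_t$ is an average of $D$ uniformly distributed permutation matrices. For a uniform permutation $\pi$ and any array $(d_{ij})$, the sum $\sum_id_{i\pi(i)}$ has variance at most $(N-1)^{-1}\sum_{i,j}d_{ij}^2$ (Hoeffding, 1951). Its mean absolute deviation is at most $2N^{-1}\sum_{i,j}|d_{ij}|$.

Apply the first bound to the entries with $|c_{ij}|\le1$, and the second to the rest. Since $1\wedge(z_1+z_2)^2\le2z_1^2+2|z_2|$, we obtain

$$\mathbb E\big[1\wedge(\hat\sigma(\varphi)-\sigma'(\varphi))^2\big]\le\frac CN\,\mathbb E\sum_{i,j}|c_{ij}|^p\le CN^{p-1}\,\mathbb E[\Phi_{t-1}\tilde\Phi_t].$$

Because the wiring is doubly stochastic, $\Phi_u\le C\Phi_{u-1}$. If $t\le2r$, this gives $\Phi_{t-1}\le CN^{1-p}$. Otherwise it gives $\Phi_{t-1}\le C\Phi_{t-2r-1}$. The latter variable uses only $y_{<t-r}$, whereas $\tilde\Phi_t$ uses only $y_{\ge t-r}$. In both cases, conditional independence, (9) and (17) yield

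$$\mathbb E[\Phi_{t-1}\tilde\Phi_t]\le CN^{2(1-p)}.$$

This proves (18), and with it the theorem. ∎
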